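# A Short Proof of the Optimality Rule in Enhanced Leaps-and-Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Ni and Huo (2006) add an optimality rule to the leaps-and-bounds algorithm for subset selection. It says that a covariate with a sufficiently large coefficient in the current best $k$-subset belongs to every candidate $k$-subset that fits at least as well. The rule requires standardized covariates and a positive denominator in its threshold. The second condition is left implicit in the original statement, and we show that it cannot be dropped. We prove the rule by expanding one square and applying $2|uv|\le u^2+v^2$ to each cross term. No auxiliary lemma or matrix theory is needed. The same lines show that one of the two terms in the threshold is redundant.

**AMS Subject Classification.** Primary 62J05, secondary 62F07.

**Key Words and Phrases.** subset selection, leaps and bounds, optimality rule, coherence.

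## 1 Introduction

Consider the linear regression of a response $y\in\mathbb R^n$ on an intercept and covariates $\phi_1,\dots,\phi_m\in\mathbb R^n$. A subset $\Omega\subset\{1,\dots,m\}$ has the residual sum of squares

$$
\mathrm{RSS}(\Omega)=\min_{x}\Big\|y-x_0\mathbf 1_n-\sum_{j\in\Omega}x_j\phi_j\Big\|_2^2 .
$$

Best subset selection minimizes this quantity over the subsets of each size $k$. The leaps-and-bounds algorithm (Furnival and Wilson, 1974) does so by a tree search, pruned by the fact that deleting covariates cannot lower the RSS.

Ni and Huo (2006) supply a second way to prune. Their main result, the Optimality Rule (their Theorem 4.1), uses the coefficients and the residual of the best $k$-subset found so far to identify covariates that a successful competitor must keep. Their proof first establishes a lower bound on the eigenvalues of a Gram matrix. It then confines the change in the coefficient vector to a ball, and bounds the coordinates of the points of that ball. Related arguments appear in Gribonval et al. (2006) and Huo and Ni (2007). The shortest related argument that we know is due to Axiotis and Sviridenko (2020), who take the eigenvalue bound as a hypothesis.

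The idea of the present proof is to cancel terms directly. When two fits are compared, each squared change of a coefficient appears with weight one. The cross terms between covariates use up at most $1-\lambda$ of that weight, where $\lambda>0$ is the denominator in the rule. A cross term with the current residual is allowed to use the remaining $\lambda$. *A covariate in the current subset has no such cross term, so its weight $\lambda$ is left over.* This leftover gives the rule.

Section 2 collects the elementary facts that are used. Section 3 states and proves the rule. Section 4 gives two examples, on the sign of $\lambda$ and on sharpness. Section 5 compares the proof with earlier ones, and Section 6 concludes.

## 2 Basic Facts

As in Ni and Huo (2006), the covariates are standardized: each $\phi_j$ has mean zero and $\|\phi_j\|_2=1$. Let $\hat\beta(\Omega)\in\mathbb R^m$ hold the covariate coefficients of a least squares fit on $\Omega$, with zeros outside $\Omega$.

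By the normal equations, the residual of this fit is orthogonal to $\mathbf 1_n$ and to every $\phi_j$ with $j\in\Omega$. In particular, all submodels have the same intercept, namely the mean of $y$.

Since $(|u|-|v|)^2\ge0$, real numbers satisfy

$$
2tuv\le w\,(u^2+v^2)\qquad\text{whenever } |t|\le w. \tag{2.1}
$$

## 3 The Optimality Test

### 3.1 Statement

Let $k\ge1$, let $\Omega_{(k)}$ be a subset of size $k$, and let $\Omega_2$ be a set of candidate covariates. In the algorithm, $\Omega_{(k)}$ is the best $k$-subset found so far, and $\Omega_2$ comes from a node $(\Omega_1,\Omega_2)$ of the search tree with $|\Omega_1|\le k\le|\Omega_2|$. Here both sets may be arbitrary. The notation is as follows.

- $\beta=\hat\beta(\Omega_{(k)})$, and $\varepsilon$ is the residual of this fit.
- $U=\Omega_2\cup\Omega_{(k)}$ and $k_1=\min(2k,|U|)$. Thus $k\le k_1$.
- $\mu$ is the maximum of $|\langle\phi_j,\phi_l\rangle|$ over distinct $j,l\in U$, with $\mu=0$ if $|U|=1$.
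- $\lambda=1-(k_1-1)\mu$.
- $g$ is the vector with entries $g_j=\langle\phi_j,\varepsilon\rangle$, $j\in U$.
- $\|g\|_{(r)}$ is the square root of the sum of the $r$ largest values of $g_j^2$.

**Theorem 3.1 (Optimality Rule of Ni and Huo)** *Suppose that the covariates are standardized and $\lambda>0$. Let $\Theta(k)$ consist of those $i\in\Omega_{(k)}$ for which*

$$
|\beta_i|>\frac{\|g\|_\infty+\|g\|_{(k_1)}}{\lambda}. \tag{3.2}
$$

*If $\Omega\subset\Omega_2$, $|\Omega|=k$, and $\mathrm{RSS}(\Omega)\le\mathrm{RSS}(\Omega_{(k)})$, then $\Theta(k)\subset\Omega$. In fact,*

$$
|\beta_i|\le\frac{\|g\|_{(k)}}{\lambda}\qquad\text{for every } i\in\Omega_{(k)}\setminus\Omega. \tag{3.3}
$$

The condition $\lambda>0$ is not printed in the original theorem, but the original proof uses it when dividing by $\lambda$. For $\lambda=0$ the threshold is undefined, and for $\lambda<0$ the statement is false (Section 4.1). If (3.2) is instead read as $\lambda|\beta_i|>\|g\|_\infty+\|g\|_{(k_1)}$, then $\Theta(k)$ is empty for $\lambda\le0$, and the inclusion $\Theta(k)\subset\Omega$ holds for every $\lambda$.

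### 3.2 Proof of Theorem 3.1

Put $S=\Omega\cup\Omega_{(k)}$, $N=\Omega\setminus\Omega_{(k)}$, and $\delta=\hat\beta(\Omega)-\beta$. The residual of $\Omega$ is $\varepsilon-\sum_{j\in S}\delta_j\phi_j$, and by hypothesis its squared norm is at most $\|\varepsilon\|_2^2$. Expand this square, recalling that $g_j=0$ for $j\in\Omega_{(k)}$, and apply (2.1) to every cross term:

$$
\begin{aligned}
\sum_{j\in S}\delta_j^2
&\le-\sum_{\substack{j,l\in S\\ j<l}}2\langle\phi_j,\phi_l\rangle\,\delta_j\delta_l
\;+\;\sum_{j\in N}2\lambda\,\delta_j\,\frac{g_j}{\lambda}\\
&\le(1-\lambda)\sum_{j\in S}\delta_j^2
\;+\;\lambda\sum_{j\in N}\Big(\delta_j^2+\frac{g_j^2}{\lambda^2}\Big).
\end{aligned}
\tag{3.4}
$$

Here $w=\mu$ in the first sum and $w=\lambda$ in the second. The factor $1-\lambda=(k_1-1)\mu$ arises because each index lies in $|S|-1\le k_1-1$ pairs.

Cancel the common terms and divide by $\lambda$. Since $S\setminus N=\Omega_{(k)}$ and $|N|\le k$, what remains is

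$$
\sum_{j\in\Omega_{(k)}}\delta_j^2\le\sum_{j\in N}\frac{g_j^2}{\lambda^2}\le\frac{\|g\|_{(k)}^2}{\lambda^2}.
$$

If $i\in\Omega_{(k)}\setminus\Omega$, then $\delta_i=-\beta_i$, which gives (3.3). As $k\le k_1$, such an $i$ fails (3.2). Hence $\Theta(k)\subset\Omega$. $\square$

## 4 Illustrative Examples

### 4.1 A Negative Denominator

Let $e_1,\dots,e_4\in\mathbb R^5$ be orthonormal vectors of mean zero, and set

$$
\phi_1=e_1,\quad \phi_2=\tfrac35e_1+\tfrac45e_2,\quad \phi_3=e_3,\quad \phi_4=e_4,\qquad y=e_1+3e_3+2e_4 .
$$

Take $k=2$ and the node $(\Omega_1,\Omega_2)=(\{1\},\{2,3,4\})$ of Ni and Huo's pair tree. The $2$-subsets that precede its children in their scanning order are $\{1,2\}$, $\{1,3\}$, and $\{1,4\}$. Their residual sums of squares are $13$, $4$, and $9$, so we take $\Omega_{(2)}=\{1,3\}$.

Then $g=(0,0,0,2)$, $\mu=3/5$, $k_1=4$, and $\lambda=-4/5$. The right side of (3.2) equals $-5$, so a literal reading gives $\Theta(2)=\{1,3\}$. However, $\{3,4\}\subset\Omega_2$ has RSS equal to $1$ and omits covariate $1$. An implementation of the rule must therefore check the sign of $\lambda$.

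### 4.2 A Case of Equality

Let $\langle\phi_1,\phi_2\rangle=\mu\in[0,1)$ and $y=\phi_1+\phi_2$. Take $k=1$, $\Omega_{(1)}=\{1\}$, and $\Omega=\Omega_2=\{2\}$. By symmetry the two subsets have the same RSS. Moreover,

$$
\beta_1=1+\mu,\qquad g=(0,\,1-\mu^2),\qquad \lambda=1-\mu .
$$

Thus (3.3) holds with equality, and its right side cannot in general be multiplied by a constant smaller than one. The original threshold (3.2) is twice as large in this example.

## 5 Discussion

Tests that compare the coefficients of a sparse fit with the correlations of its residual go back at least to Gribonval et al. (2006). Ni and Huo (2006) expand the same square as in Section 3.2, and then take three further steps:

1. They prove $\|\sum_{j\in S}\delta_j\phi_j\|_2^2\ge\lambda\|\delta\|_2^2$ as a separate lemma. This is the Gershgorin-type bound familiar in sparse approximation; see Tropp (2004).
2. They complete a vector square to obtain $\|\lambda\delta_S-g_S\|_2\le\|g_S\|_2$.
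3. They pass from the $\ell_2$ norm to the $\ell_\infty$ norm and use the triangle inequality, which introduces the term $\|g\|_\infty$.

Huo and Ni (2007, Appendix A.2) use the last two steps in the same way for a penalized problem.

Axiotis and Sviridenko (2020, Section 3.3) prove a support recovery result that avoids the third step. Their threshold is the $\ell_2$ norm of the largest gradient entries divided by a restricted strong convexity constant. For least squares it has the form of (3.3), so the credit for that sharper form belongs to them. To obtain Theorem 3.1 along their lines, one must first prove the lemma in step 1, to show that $\lambda$ is an admissible constant, and then carry out their strong convexity argument.

Section 3.2 replaces both stages by the single termwise estimate (3.4). The simplification lies in this merger, and we claim no new inequality: (2.1) also underlies step 1 and the completion of a square. When it is applied to all the cross terms at once, the whole theorem takes about as much work as step 1 alone.

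Because the proof works term by term, each covariate can also be given its own weight. For $j\in U$, let $1-\lambda_j$ be the sum of the $k_1-1$ largest values of $|\langle\phi_j,\phi_l\rangle|$, $l\in U\setminus\{j\}$. This is a row-by-row form of the cumulative coherence of Tropp (2004). Suppose that every $\lambda_j$ is positive, and let $\Omega$ be as in Theorem 3.1. In (3.4), use $w=|\langle\phi_j,\phi_l\rangle|$ for each pair, and use $\lambda_j$ in place of $\lambda$ for each $j\in N$. The same cancellation gives

$$
\sum_{j\in\Omega_{(k)}}\lambda_j\delta_j^2\le\sum_{j\in N}\frac{g_j^2}{\lambda_j}.
$$

Hence $i\in\Omega$ whenever $\lambda_i\beta_i^2$ exceeds the sum of the $k$ largest values of $g_j^2/\lambda_j$. In Section 4.1, where $\lambda<0$, we have $\lambda_1=\lambda_2=2/5$ and $\lambda_3=\lambda_4=1$. That sum equals $4$ and $\lambda_3\beta_3^2=9$, so this version correctly forces covariate $3$.

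## 6 Conclusion

For standardized covariates and a positive denominator, the Optimality Rule of Ni and Huo follows from the normal equations and one termwise application of $2|uv|\le u^2+v^2$. The proof uses nothing about the search tree, and it yields the smaller threshold $\|g\|_{(k)}/\lambda$ with no extra work.
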